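# The Cost of Choosing the Level of Robustness After Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust mixed strategy for an unknown objective $f(x,\theta)$ balances worst-case reward against average reward under a prior on $\theta$. Existing methods fix this balance before evaluating $f$. We determine how many noisy evaluations are needed when it is chosen afterwards. For $x\in[0,1]^p$, $\theta\in[0,1]^q$, a Matérn kernel of smoothness $\nu\ge2$ and any prior, the minimax number of samples for accuracy $\epsilon$ is

$$\tilde\Theta\Big(\epsilon^{-2-\frac{\max\{p,q\}}{\nu}-\min\left\{\frac12,\frac{\min\{p,q\}}{\nu}\right\}}\Big).$$

The last term of the exponent can be dropped if the balance is known in advance. When $\nu\ge2\min\{p,q\}$, and for the squared exponential kernel, the one-dimensional trade-off curve is essentially as expensive as estimating $f$ everywhere. We also give tight rates for mixtures of several priors and for finite payoff tables. The lower bounds use smooth games in which one atom of an equilibrium strategy traces a space-filling curve as the balance varies.

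## 1 Introduction

Protection against the worst value of an uncertain parameter usually lowers the reward on typical values. It is easier to decide how much protection to buy after seeing what each level costs. If the objective is available only through noisy evaluations, this information has to be paid for in samples.

Sessa et al. (2020) proposed GP-MRO, which learns a maximin mixed strategy for an unknown function in a reproducing kernel Hilbert space (RKHS). A variant puts weight $\chi$ on the worst-case reward and weight $1-\chi$ on the average reward under a prior $Q$. Both $\chi$ and $Q$ enter its sampling rule, so they must be fixed before the first query.

We ask what it costs to choose them *after the last query*. With only two criteria, one parameter and a smooth objective, one might expect the extra cost to be small. We show that it is polynomial in $1/\epsilon$. For smooth enough kernels it cancels the entire benefit of adaptive sampling.

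**Related work.** The trade-off criterion goes back to Hodges and Lehmann (1952). In game playing it is known as the restricted Nash response (Johanson et al., 2007).

Known tools suggest two ways to handle every $\chi$. The first estimates $f$ uniformly, at cost $\tilde O(\epsilon^{-2-(p+q)/\nu})$ (Vakili et al., 2021). The second solves $O(\epsilon^{-1/2})$ separate games, which is enough to approximate a concavely parameterized solution path (Giesen et al., 2012). Each game can be approached by self-play of adversarial kernel bandit algorithms (Iwazaki, 2026a; Zhang et al., 2026).

In related problems one can do much better. Smooth solution paths can be learned far faster than by discretization (Dong et al., 2025). In multi-objective reinforcement learning, postponing the preferences does not change the exponent of $\epsilon$ (Wu et al., 2021).

Lower bounds for kernel bandits concern a single optimization problem (Scarlett et al., 2017; Cai and Scarlett, 2021; Iwazaki, 2026b; Ma and Scarlett, 2026). They cannot give our Matérn rates, because every fixed $\chi$ is polynomially easier. We know of no earlier lower bound for postponing $\chi$.

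Our construction borrows the sawtooth expansion of the square (Yarotsky, 2017) and its use in small linear programs (Ben-Tal and Nemirovski, 2001; Hrubeš, 2012; Beach et al., 2023). Related constructions give long regularization paths (Gärtner et al., 2012). Storing several variables in one mixed strategy is familiar from Daskalakis et al. (2009).

**Contributions.**

- We find the minimax sample complexity, up to logarithms, for Matérn kernels with $\nu\ge2$, in all dimensions and for any finite family of linearly independent priors. The lower bound is the main contribution.
- For the squared exponential kernel, we find the exact power of $\log(1/\epsilon)$.
- For $n\times m$ tables with one point-mass prior, we obtain $\tilde\Theta(\min\{nm\,\epsilon^{-2},(n+m)\epsilon^{-5/2}\})$.
- We combine known ideas into an algorithm for general kernels. Together with uniform estimation, it attains these rates.

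## 2 Problem Formulation

Let $f:D\to[0,1]$ be unknown, where $D=\mathcal X\times\Theta$. A query at $(x,\theta)$ returns $f(x,\theta)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. A distribution used as an argument denotes an expectation, as in $f(P,\theta)=\mathbb E_{x\sim P}f(x,\theta)$.

**Optimization goal.** We are given priors $Q_1,\dots,Q_J$ on $\Theta$, with $J\ge1$. Let $\Omega=\{\omega\in[0,1]^J:\sum_i\omega_i\le1\}$ and write $\chi=1-\sum_i\omega_i$. For a mixed strategy $P$ on $\mathcal X$, define

$$W_\omega(P)=\sum_{i=1}^J\omega_i f(P,Q_i)+\chi\min_{\theta\in\Theta}f(P,\theta),\qquad V(\omega)=\max_PW_\omega(P).$$

For $J=1$ this is the objective of Sessa et al. (2020, Section 3.1.1). Larger $J$ also lets the user choose the prior from a convex hull. We call $P$ *$\epsilon$-optimal* for $\omega$ if $W_\omega(P)\ge V(\omega)-\epsilon$.

A learner makes $T$ adaptive, possibly randomized queries. It is then told $\omega$ and returns a strategy. Let $T^*(\epsilon)$ be the least $T$ for which some learner is $\epsilon$-optimal with probability at least $2/3$, for each admissible $f$ and each $\omega$. Our upper bounds give the stronger guarantee of success for all $\omega$ simultaneously. We count only queries, not computation.

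**Model.** The admissible functions take values in $[0,1]$ and satisfy $\|f\|_k\le B$, for a known kernel $k$ and a known $B>0$. Unless stated otherwise, $\mathcal X=[0,1]^p$, $\Theta=[0,1]^q$, and $k$ is an isotropic Matérn or squared exponential (SE) kernel on $D$. We write

$$\bar d=\max\{p,q\},\qquad \underline d=\min\{p,q\}\ge1.$$

Constants $c,C$ may depend on $p,q,J,B,\sigma$, the kernel and the priors. A tilde hides logarithmic factors.

## 3 Proposed Algorithm and Theory

Put $\eta=\epsilon/15$ and $\lambda=\eta^2/B^2$. A *scan* of $A\subseteq D$ queries a fixed list of points, chosen so that the Gaussian process posterior variance with regularizer $\lambda$ is at most $\lambda$ throughout $A$. It returns the posterior mean computed from these fresh observations alone. Let $N_{\mathcal X}$, $N_\Theta$ and $N_D$ bound the number of points needed to scan any $\mathcal X\times\{\theta\}$, any $\{x\}\times\Theta$, and $D$, respectively.

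The algorithm lets the simulated adversary choose $\omega$ as well as $\theta$, and charges it for moving $\omega$ away from an *anchor* $y$. This adapts the approximation of convex bodies by Dudley (1974).

Let $\bar\Omega\subset\Omega$ be an $\eta$-net in $\ell_1$ of size $O(\eta^{-J})$. Let $\mathcal Y\subset[0,2]^J$ be a Euclidean $\sqrt\eta$-net of size $O(\eta^{-J/2})$. For a function $v$ on $\Theta$ and an action $a=(\omega,\theta)\in\bar\Omega\times\Theta$, set

$$\mathcal L_y(v,a)=\sum_i\omega_iv(Q_i)+\chi v(\theta)+\tfrac12|\omega-y|^2 .$$

**Algorithm 1** (anchored self-play, with step size $\alpha$ and $R$ rounds)

1. For each $y\in\mathcal Y$, run the following for $t=1,\dots,R$.
   - Draw $x_t$ with probability proportional to $\exp(\alpha\sum_{j<t}\hat u_j(x))$.
   - Independently draw $a_t=(\omega_t,\theta_t)$ with probability proportional to $\exp(-\alpha\sum_{j<t}\mathcal L_y(\hat v_j,a))$.
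   - Draw $\theta_t'\sim\chi_t\delta_{\theta_t}+\sum_i\omega_{t,i}Q_i$.
   - Scan $\mathcal X\times\{\theta'_t\}$ to get $\hat u_t$, and scan $\{x_t\}\times\Theta$ to get $\hat v_t$.
2. For each $y$, store the empirical distribution $\mathcal U_y$ of the $x_t$ and the average $\bar v_y$ of the $\hat v_t$.
3. Given $\omega$, return the $\mathcal U_y$ with the largest value of $\sum_i\omega_i\bar v_y(Q_i)+\chi\min_\theta\bar v_y(\theta)$.

### 3.1 Main result

The analysis uses scans only through the following standard fact (see Vakili et al., 2021). All proofs are in the supplementary material.

**Lemma 1.** *The errors of a scan of $A$ are jointly Gaussian. At each point of $A$, the error has mean at most $\eta$ in absolute value and variance at most $\sigma^2$.*

**Theorem 2.** *Let $|\mathcal X|=n$, $|\Theta|=m$ and $\epsilon,\delta\in(0,1/2)$. Take $\alpha=c\epsilon$ and $R=\lceil C\epsilon^{-2}\log(nm/(\epsilon\delta))\rceil$, for suitable constants depending only on $J$ and $\sigma$. Each of the following guarantees holds with probability at least $1-\delta$.*

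*(a) Algorithm 1 is $\epsilon$-optimal for all $\omega$, using $O(\epsilon^{-J/2}R(N_{\mathcal X}+N_\Theta))$ queries.*

*(b) Optimizing the average of $R$ scans of $D$ is $\epsilon$-optimal for all $\omega$, using $RN_D$ queries.*

*(c) If $\omega$ is known in advance, $R(N_{\mathcal X}+N_\Theta)$ queries yield an $\epsilon$-optimal strategy.*

Our main theorem says that no learner improves on the better of (a) and (b) by more than logarithmic factors.

**Theorem 3.** *Let $k$ be a Matérn kernel with $\nu\ge2$, and let $Q_1,\dots,Q_J$ be linearly independent. As $\epsilon\to0$,*

$$T^*(\epsilon)=\tilde\Theta\Big(\epsilon^{-2-\bar d/\nu-\min\{J/2,\ \underline d/\nu\}}\Big).$$

*If $\omega$ is known in advance, $\tilde O(\epsilon^{-2-\bar d/\nu})$ queries suffice.*

For $J=1$, the theorem covers every prior, including uniform distributions and point masses. When also $\nu\ge2\underline d/J$, the rate is $\epsilon^{-2-(p+q)/\nu}$. A non-adaptive design that estimates all of $f$ is then optimal.

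**Theorem 4.** *For the SE kernel and any priors,*

$$T^*(\epsilon)=\epsilon^{-2}\big(\log\tfrac1\epsilon\big)^{p+q+o(1)}.$$

*If $\omega$ is known in advance, $\epsilon^{-2}(\log\frac1\epsilon)^{\bar d+1+o(1)}$ queries suffice.*

Sessa et al. take $\Theta$ to be finite. Both lower bounds persist if $\Theta$ is a grid of mesh $o(\epsilon)$ and the priors are rounded to it. Indeed, the admissible functions are uniformly Lipschitz, so a learner for the grid solves the continuous problem to accuracy $2\epsilon$.

#### 3.1.1 Finite Sets Without Smoothness

**Theorem 5.** *Let $|\mathcal X|=n$ and $|\Theta|=m$, with $n,m\ge3J+2$, and let every $f:D\to[0,1]$ be admissible. Let the priors be distinct point masses. For $\epsilon\le c$,*

$$c\ \le\ \frac{T^*(\epsilon)}{\epsilon^{-2}\min\{nm,\ (n+m)\epsilon^{-J/2}\}}\ \le\ C\log\frac{nm}{\epsilon},$$

*where $c,C$ depend only on $J$ and $\sigma$.*

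## 4 Illustration of the Rates and Hard Instances

The table gives the exponents of $1/\epsilon$ for $\nu=5/2$.

| $(p,q)$ | $\omega$ known (upper bound) | postponed, $J=1$ | postponed, $J=2$ | estimating $f$ |
|---|---|---|---|---|
| $(1,1)$ | 2.4 | 2.8 | 2.8 | 2.8 |
| $(2,1)$ | 2.8 | 3.2 | 3.2 | 3.2 |
| $(2,2)$ | 2.8 | 3.3 | 3.6 | 3.6 |
| $(5,5)$ | 4 | 4.5 | 5 | 6 |

To see the source of the cost, consider the payoff $\theta^2+2\xi(x)(t-\theta)$, where $t\in[-1,1]$ encodes $\chi$ and $\xi$ ranges over $[-2,2]$. The adversary must play $\theta=t$, and then all actions $x$ tie. A small bonus hidden at any pair $(x,\theta)$ therefore matters for some $\chi$.

In this game the worst-case parameter moves along a segment. It meets only about $\epsilon^{-1/\nu}$ of the $\epsilon^{-q/\nu}$ cells in which a Matérn function can hide a bonus of size $\epsilon$.

To reach the other cells, we use randomization. An equilibrium strategy with $O(\log\frac1\epsilon)$ atoms stores the iterates of $t$ under the tent map, and the opponent enforces the linear inequalities linking these iterates. One further atom sits at a linear image of the iterates and traces a space-filling curve. Each derivative of the payoff is only polylogarithmic in $1/\epsilon$, although the curve has polynomial length.

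## 5 Conclusion

Choosing the level of robustness after sampling has a polynomial cost, which we determined up to logarithms for Matérn kernels with $\nu\ge2$ and for finite tables. For very smooth kernels, it is essentially as expensive as learning the whole objective. Our Matérn upper bound also holds for $\nu<2$, but we have not determined the optimal rate in that range.

# Supplementary Material

## A Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For design points $z_i$, expanding the square shows that the posterior variance at $z$ equals

$$\min_{b}\ \Big\|k(z,\cdot)-\sum_ib_ik(z_i,\cdot)\Big\|_k^2+\lambda|b|^2. \tag{1}$$

The minimizer is the weight vector of the posterior mean. If (1) is at most $\lambda$, the bias is at most $B\sqrt\lambda=\eta$ and $|b|\le1$. ∎

*Proof of Theorem 2.* Fix an anchor $y$ and write

$$H(x,a)=\mathcal L_y(f(x,\cdot),a),\quad g_t(x)=\hat u_t(x)+\tfrac12|\omega_t-y|^2,\quad l_t(a)=\mathcal L_y(\hat v_t,a).$$

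Following Grigoriadis and Khachiyan (1995), consider

$$\Phi_t=\sum_{x,a}\exp\Big(\alpha\sum_{j\le t}(g_j(x)-l_j(a))\Big).$$

Condition on the past, and let $(x',a')$ be an independent copy of $(x_t,a_t)$. Then $\mathbb E[\Phi_t/\Phi_{t-1}]=\mathbb E\exp(\alpha(g_t(x')-l_t(a')))$.

Given all the draws, $g_t(x')-l_t(a')$ is Gaussian with variance at most $2\sigma^2$. Its mean is within $2\eta$ of

$$f(x',\theta_t')+\tfrac12|\omega_t-y|^2-H(x_t,a').$$

This last variable is bounded and has expectation $\mathbb E[H(x',a_t)-H(x_t,a')]=0$. By Hoeffding's lemma and the choice of $\alpha$,

$$\mathbb E[\Phi_t/\Phi_{t-1}]\le\exp(2\alpha\eta+C\alpha^2)\le\exp(3\alpha\eta).$$

Let bars denote averages over $t\le R$. Markov's inequality and the choice of $R$ give $\max_x\bar g(x)-\min_a\bar l(a)\le4\eta$, except with probability $\delta/(2|\mathcal Y|)$.

Each of $g_t(x)-H(x,a_t)$ and $\hat v_t(\theta)-f(x_t,\theta)$ is a sub-Gaussian martingale difference plus a term bounded by $\eta$. All their averages are therefore at most $2\eta$ in absolute value, except with probability $\delta/(2|\mathcal Y|)$. So with probability at least $1-\delta$, every anchor satisfies

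$$\min_aH(\mathcal U_y,a)\ \ge\ \max_x\frac1R\sum_tH(x,a_t)-8\eta\ \ge\ \max_P\min_aH(P,a)-8\eta. \tag{2}$$

Here $\min_aH(P,a)=\min_{\omega'\in\bar\Omega}[W_{\omega'}(P)+\frac12|\omega'-y|^2]$.

Fix $\omega\in\bar\Omega$ and an optimal strategy $P^*$ for it. Then $W_{\omega'}(P^*)=V(\omega)+\langle s,\omega'-\omega\rangle$, where $s_i=f(P^*,Q_i)-\min_\theta f(P^*,\theta)\in[0,1]$. Choose $y$ with $|\omega+s-y|^2\le\eta$. For every $\omega'$,

$$\langle s,\omega'-\omega\rangle+\tfrac12|\omega'-y|^2-\tfrac12|\omega-y|^2=\tfrac12|\omega'+s-y|^2-\tfrac12|\omega+s-y|^2\ge-\eta .$$

Thus (2) gives $W_\omega(\mathcal U_y)\ge V(\omega)-9\eta$.

Since $W_\omega(P)$ is 1-Lipschitz in $\omega$ for the $\ell_1$ norm, passing from $\bar\Omega$ to $\Omega$ loses at most $2\eta$. Selecting the anchor using $\bar v_y$ loses at most $4\eta$. The total is $15\eta=\epsilon$, which proves (a).

For (b), the averaged scans have uniform error at most $2\eta$ with probability at least $1-\delta$. For (c), use (2) with $\bar\Omega=\mathcal Y=\{\omega\}$. ∎

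## B The Hard Instances

### B.1 A testing bound

**Lemma 6.** *Let $f_0$ be a function on $D$ and $I$ a finite set. For each $\iota\in I$, suppose there are admissible functions $f_\iota^\pm$ and a weight $\omega_\iota$ at which no strategy is $\epsilon$-optimal for both. If*

$$\frac1{|I|}\sum_{\iota,\pm}(f_\iota^\pm-f_0)^2\le\rho^2\quad\text{on }D,$$

*then $T^*(\epsilon)\ge2\sigma^2/(9\rho^2)$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_\iota^\pm$ be the laws of the queries and observations. They do not depend on $\omega$. By the chain rule and averaging over $\iota$, some $\iota$ satisfies

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\iota^+)+\mathrm{KL}(\mathbb P_0\|\mathbb P_\iota^-)\le T\rho^2/(2\sigma^2).$$

Success at $\omega_\iota$ forces $\mathrm{TV}(\mathbb P_\iota^+,\mathbb P_\iota^-)\ge1/3$. The triangle and Pinsker inequalities then give $1/9\le T\rho^2/(2\sigma^2)$. ∎

### B.2 A smooth program with a space-filling solution

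Fix integers $1\le a\le\ell$ and put

$$d=\underline d,\qquad h=2^{-a},\qquad N=J\ell+1,\qquad\gamma=4^{-\ell}/(2\ell).$$

Call a smooth function depending on $a,\ell$ *tame* if, for every $r$, its $C^r$ norm is at most $(2\ell)^{C_r}$, with $C_r$ independent of $a$ and $\ell$.

**Lemma 7.** *Fix an open cube $U\subset\mathbb R^d$. There are a set $\mathcal T\subset[-1,1]^J$ of size $2^{\min\{J\ell,da\}}$ and tame functions $F,Z,G$ on $\mathbb R^d$, with $1$, $J$ and $O(\ell)$ components respectively. For each $t\in\mathcal T$ there are also functions $\beta_t^\pm:\mathbb R^d\to[0,1]$, with sum $\beta_t$, such that the following hold.*

*(i) There are distributions $\pi_t^\pm$ on $U$ under which $\mathbb EZ=t$, $\mathbb EF=|t|^2$, $\mathbb EG\ge0$ and $\mathbb E\beta_t^\mp=0$.*

*(ii) For some vector $\mu_t$ with entries in $[0,C]$, we have everywhere*

$$F-2\langle t,Z\rangle+|t|^2-\langle\mu_t,G\rangle\ \ge\ \gamma(1-N\beta_t).$$

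*(iii) The $\beta_t^\pm$ are translates of $\phi_0(\cdot/h)$ for a fixed $\phi_0\in C_c^\infty$, and $\sum_t\beta_t\le16^d$.*

*Proof.* **Step 1: a sawtooth identity.** Let $\Lambda(s)=2|s|-1$. For $t\in[-1,1]^J$, define $\zeta\in\mathbb R^{J\ell}$ by $\zeta_{i,r}=\Lambda^r(t_i)$ for $0\le r<\ell$. On $\mathbb R^{J\ell}$, use the inner product with norm

$$\|z\|_*^2=\frac1\ell\sum_{i,r}4^{-r}z_{i,r}^2.$$

Let $g(z)$ list the affine forms $z_{i,r}+1\pm2z_{i,r-1}$ for $1\le r<\ell$. Then $g(\zeta)\ge0$.

Fix $i$, suppress it from the notation, and set

$$A_r(z)=\sum_{j=1}^r4^{-j}(2z_j+1)+4^{-r}(2\zeta_rz_r-\zeta_r^2).$$

We have $A_0=2tz_0-t^2$. Using $\zeta_r+1=2|\zeta_{r-1}|$, we get

$$A_r-A_{r-1}=4^{1-r}\big(|\zeta_{r-1}|(z_r+1)-2\zeta_{r-1}z_{r-1}\big).$$

This is a component of $g(z)$ times a number in $[0,1]$, and it vanishes at $z=\zeta$. Telescoping, averaging over $0\le r<\ell$ and summing over $i$ gives

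$$\Gamma(z)+2\langle\zeta,z\rangle_*-\|\zeta\|_*^2=2\langle t,z_{\cdot,0}\rangle-|t|^2+\langle\mu',g(z)\rangle. \tag{3}$$

Here $\mu'$ has entries in $[0,1]$, and

$$\Gamma(z)=\frac1\ell\sum_{i,r}\sum_{j=1}^r4^{-j}(2z_{i,j}+1)$$

is affine and independent of $t$. Taking $z=\zeta$ yields

$$\Gamma(\zeta)+\|\zeta\|_*^2=|t|^2. \tag{4}$$

**Step 2: the curve.** List the pairs $(i,r)$ lexicographically and keep the first $\min\{J\ell,da\}$. Let $\ell_i$ be the number kept with first index $i$, and define

$$\mathcal T=\{t:\Lambda^{\ell_i}(t_i)=0\text{ for all }i\}.$$

The map $\Lambda^b$ sends each of the $2^b$ equal subintervals of $[-1,1]$ affinely onto $[-1,1]$. Hence $\mathcal T$ has the stated size.

Cut the kept pairs into consecutive groups of size $a$, the last possibly shorter. There are at most $d$ groups. Since $a\le\ell$, group $j$ consists of a run of $b\ge1$ pairs starting at some $(i,r)$, possibly followed by a run of $b'$ pairs starting at $(i+1,0)$. Define a linear map $L:\mathbb R^{J\ell}\to\mathbb R^d$ by

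$$(Lz)_j=h\big(2^bz_{i,r}+2^{b+b'}z_{i+1,0}\big).$$

Omit the second term if there is no second run, and put $(Lz)_j=0$ if there is no group $j$. Then $|L\zeta|_\infty\le2$. Moreover $b\le\ell-r$, $b+b'\le\ell$, and no variable is used twice. Therefore

$$|Lz|^2\le2\ell\,4^\ell h^2\|z\|_*^2=(h^2/\gamma)\|z\|_*^2. \tag{5}$$

We claim that for each $v\in\mathbb R^d$, at most $16^d$ points $t\in\mathcal T$ satisfy $|L\zeta-v|_\infty\le2h$.

Determine the value of $\zeta$ at the start of each run, from the last run to the first. For a run of length $b''$, the image of this value under $\Lambda^{b''}$ is already known: it is zero or the starting value of the next run.

The constraint also confines the value to an interval of length $4\cdot2^{-b''}$. For a second run, this follows from $2+2^b\le2^{b+1}$. For a first run, it follows because any second term is already known.

Such an interval meets at most four affine pieces of $\Lambda^{b''}$. So there are at most four choices per run. There are at most $2d$ runs, which proves the claim.

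**Step 3: storing the variables in a distribution.** Put $c_0=\gamma/h^2\le1$. By (5), there are an orthonormal basis $(o_j)$ of $\mathbb R^{J\ell}$ and numbers $c_j\in[0,1]$ with

$$\|z\|_*^2=c_0|Lz|^2+\sum_{j=1}^{J\ell}c_j\langle o_j,z\rangle^2. \tag{6}$$

Choose disjoint cubes in $U$: two congruent cubes $U_0^\pm$ of fixed size, and cubes $U_1,\dots,U_{J\ell}$ with side of order $1/\ell$. The *core* of a cube is the concentric cube of half its side.

On each cube, place a rescaled smooth cutoff with values in $[0,N]$ that equals $N$ on the core. Call it $w_j$ for $j\ge1$, and let $w_0$ be the sum of the cutoffs on $U_0^\pm$.

On each of $U_0^\pm$, let $v_0$ be the translation and dilation taking the core onto $[-4,4]^d$. On $U_j$, let $v_j$ be a real affine function taking the core onto $[-N,N]$. Products containing $w_j$ are extended by zero. Define

$$Y=\sum_{j\ge1}w_jv_jo_j,\qquad Z=Y_{\cdot,0},\qquad F=\Gamma(Y)+\sum_{j\ge0}c_jw_j|v_j|^2.$$

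Let $G$ list the components of $g(Y)$, of $\pm(w_0v_0-LY)$, and of $\pm(w_j-1)$ for $j\ge0$. These functions are tame and independent of $t$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1,1]^d$ and is supported in $[-2,2]^d$. Set $\beta_t^\pm=\phi((v_0-L\zeta)/h)$ on $U_0^\pm$, and zero elsewhere. Step 2 gives (iii).

Let $v_0^*=L\zeta$ and $v_j^*=\langle o_j,\zeta\rangle$ for $j\ge1$. Let $\pi_t^\pm$ be uniform on $N$ points, one in the core of each of $U_0^\pm,U_1,\dots,U_{J\ell}$, at which $v_j=v_j^*$. Then $\mathbb Ew_j=1$, $\mathbb E[w_jv_j]=v_j^*$ and $\mathbb EY=\zeta$. Together with (4) and (6), this gives (i).

Finally, expand each $|v_j|^2$ around $v_j^*$. Using the polarized form of (6), and then (3) at $z=Y$, we obtain

$$\begin{aligned}F-2\langle t,Z\rangle+|t|^2={}&\sum_{j\ge0}c_jw_j|v_j-v_j^*|^2+\langle\mu',g(Y)\rangle\\&+2c_0\langle v_0^*,w_0v_0-LY\rangle+\sum_{j\ge0}c_j|v_j^*|^2(1-w_j).\end{aligned}$$

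The first sum is at least

$$\gamma w_0(1-\beta_t)\ge\gamma(1-N\beta_t)+\gamma(w_0-1).$$

Apart from $\gamma(1-N\beta_t)$, all the remaining terms are nonnegative combinations of components of $G$. Their coefficients are bounded, because $|v_0^*|_\infty\le2$ and $c_j|v_j^*|^2\le\|\zeta\|_*^2\le J$. This proves (ii). ∎

### B.3 From the program to a game

**Proposition 8.** *Let the priors be linearly independent. There are a tame function $\tilde f$ on $D$, a set $I$ with $|I|\asymp2^{\bar da+\min\{J\ell,\underline da\}}$, and weights $\omega_\iota$ and functions $S_\iota^\pm$ for $\iota\in I$, such that:*

*(a) at $\omega_\iota$, every strategy has suboptimality at least $\gamma/(2J+1)$ for one of the objectives $\tilde f+S_\iota^\pm$;*

*(b) each $S_\iota^\pm/(N\gamma)$ is a combination, with bounded coefficients, of at most four translates of $\phi_1(\cdot/h)$, for a fixed $\phi_1\in C_c^\infty(\mathbb R^{p+q})$;*

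*(c) $\sum_{\iota,\pm}(S_\iota^\pm)^2\le C(N\gamma)^2$ on $D$.*

*Proof.* **The priors.** We first find an open cube $U_\Theta\subset\Theta$ and fixed smooth functions $\psi_0,\dots,\psi_J$ that vanish on it and satisfy

$$|\psi_i|\le\psi_0,\qquad\psi_i(Q_j)=\mathbf 1\{i=j\}\qquad(1\le i,j\le J).$$

Linear independence and the density of polynomials give polynomials with the second property. Choose an interior point that is not an atom of any prior. Multiply the polynomials by a smooth cutoff with values in $[0,1]$ that vanishes near this point and equals 1 outside a small neighborhood.

If the neighborhood is small enough, the matrix of integrals remains invertible, and linear combinations restore the second property. Take $\psi_0$ to be a large multiple of the cutoff.

**The two players.** Each player gets a fixed open cube of actions, which is $U_\Theta$ for the adversary. Apply Lemma 7 in the adversary's cube if $p\ge q$, and in the learner's cube otherwise. The other player's cube has dimension $\bar d$. Split it into two halves.

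In the first half, define tame maps $\mu\ge0$ and $\xi$, with as many components as $G$ and $Z$ respectively. Use disjoint bumps with width of order $1/\ell$ and height $C\ell$: one for each component of $\mu$, and two of opposite signs for each component of $\xi$. For $C$ large, every $(\mu_t,t)$ is the integral of $(\mu,\xi)$ against a measure of mass $1/2$ on this half. Unused mass is placed where both maps vanish.

In the second half, place $\asymp h^{-\bar d}$ pairs of bumps $\alpha_j^\pm$, all with disjoint supports. Each is a fixed bump with range $[0,1]$, dilated by $h$ and translated. Adding mass $1/2$ at a peak gives distributions $\varpi_{t,j}^\pm$ under which

$$\mathbb E\mu=\mu_t,\qquad\mathbb E\xi=t,\qquad\mathbb E\alpha_j^\pm=\tfrac12,\qquad\mathbb E\alpha_j^\mp=0.$$

Let $I$ consist of the pairs $\iota=(t,j)$ with $t\in\mathcal T$. If $p\ge q$, define

$$\begin{aligned}K_t(x,\theta)&=F(\theta)-\langle\mu(x),G(\theta)\rangle+2\langle\xi(x),t-Z(\theta)\rangle,\\ S_\iota^\pm(x,\theta)&=\pm2N\gamma\,(\alpha_j^+(x)-\alpha_j^-(x))\,\beta_t(\theta).\end{aligned}$$

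If $p<q$, define

$$\begin{aligned}K_t(x,\theta)&=2\langle t,Z(x)\rangle-F(x)+\langle\mu(\theta),G(x)\rangle,\\ S_\iota^\pm(x,\theta)&=-4N\gamma\,\beta_t^\pm(x)\,\alpha_j^+(\theta).\end{aligned}$$

Properties (b) and (c) follow from Lemma 7(iii).

**Encoding $t$ in the weights.** In both cases, $K_t=K+\sum_i(1+t_i)r_i(x)$ for tame functions $K,r_i$ that do not depend on $t$. Put $s_i(x)=r_i(x)-K(x,Q_i)$ and

$$\tilde f=K+E,\qquad E(x,\theta)=\sum_i\big(s_i(x)\psi_i(\theta)+\|s_i\|_\infty\psi_0(\theta)\big).$$

Then $\tilde f$ is tame, $E\ge0$, and $E=0$ on $\mathcal X\times U_\Theta$. Also, $\tilde f(x,Q_i)-r_i(x)$ is constant in $x$.

Choose $\omega_\iota$ so that $\omega_i/\chi=1+t_i$ for all $i$. This gives $\chi\ge1/(2J+1)$. For the objective $\tilde f+S_\iota^\pm$, the quantity $W_{\omega_\iota}(P)/\chi$ equals a constant plus

$$\Psi^\pm(P)=\sum_i(1+t_i)S_\iota^\pm(P,Q_i)+\min_\theta\,(K_t+E+S_\iota^\pm)(P,\theta).$$

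**The case $p\ge q$.** For $P=\varpi_{t,j}^\pm$, we have $S_\iota^\pm(P,\cdot)=N\gamma\beta_t\ge0$. Lemma 7(ii) gives $K_t(P,\cdot)\ge|t|^2+\gamma-N\gamma\beta_t$. Hence $\max\Psi^\pm\ge|t|^2+\gamma$.

For arbitrary $P$, bound both minima by averages under $\pi_t^+$. By Lemma 7(i), $K_t(\cdot,\pi_t^+)\le|t|^2$. Since $S_\iota^++S_\iota^-=0$, we get

$$\Psi^+(P)+\Psi^-(P)\le2|t|^2.$$

**The case $p<q$.** For $P=\pi_t^\mp$, Lemma 7(i) gives $S_\iota^\pm(P,\cdot)=0$ and $K_t(P,\cdot)\ge|t|^2$. Hence $\max\Psi^\pm\ge|t|^2$.

For arbitrary $P$, drop the nonpositive terms $S_\iota^\pm(P,Q_i)$ and bound both minima by averages under $\varpi=\varpi_{t,j}^+$. Lemma 7(ii) gives $K_t(\cdot,\varpi)\le|t|^2-\gamma+N\gamma\beta_t$, while $S_\iota^\pm(\cdot,\varpi)=-2N\gamma\beta_t^\pm$. Therefore

$$\Psi^+(P)+\Psi^-(P)\le2|t|^2-2\gamma.$$

In either case, the two suboptimalities of $P$ sum to at least $2\chi\gamma$. This proves (a). ∎

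## C Proof of Theorem 3

**Upper bound.** On a section of dimension $d'\in\{p,q,p+q\}$, the kernel is Matérn with the same $\nu$. Its spectral density is at most $C|\tau|^{-2\nu-d'}$.

Partition the section into cubes of side $h$. In each cube, use tensor polynomial interpolation of degree $\lceil\nu\rceil$ on a rescaled fixed grid. The weights $b_i$ at a point $z$ satisfy $\sum_i|b_i|\le C$. By Taylor's theorem,

$$\Big|1-\sum_ib_ie^{\mathrm i\langle\tau,z_i-z\rangle}\Big|\le C\min\{1,(h|\tau|)^{\lceil\nu\rceil+1}\}.$$

Squaring and integrating against the spectral density bounds the first term of (1) by $Ch^{2\nu}$. Repeating every node a constant number of times and splitting its weight gives $|b|^2\le1/2$. With $h=c\epsilon^{1/\nu}$, we obtain a scan of size $O(\epsilon^{-d'/\nu})$.

The admissible functions are uniformly Hölder. We can therefore round actions, parameters and priors to grids of size polynomial in $1/\epsilon$, changing $W_\omega$ and $V$ by at most $\epsilon/4$. Theorem 2, with these scans and accuracy $\epsilon/2$, gives both upper bounds.

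**Lower bound.** The Matérn RKHS on $D$ is the restriction of $H^{\nu+(p+q)/2}(\mathbb R^{p+q})$, with an equivalent norm (Wendland, 2005, Chapter 10). Thus tame functions have norm at most $(2\ell)^C$, and $\|\phi_1(\cdot/h)\|_k\le Ch^{-\nu}$ for every translate.

For large $\ell$, apply Proposition 8 with $a=\lfloor2\ell/\nu\rfloor$. The assumption $\nu\ge2$ ensures $a\le\ell$. Since $N\gamma\le J4^{-\ell}\le Jh^\nu$, we have $\|S_\iota^\pm\|_k\le C$.

Choose $A=(2\ell)^{C}$ so that $\tilde f+A+S_\iota^\pm\ge1$. For $\kappa=(2\ell)^{-C'}$ with $C'$ large enough, all the functions

$$f_\iota^\pm=\kappa(\tilde f+A+S_\iota^\pm)$$

are admissible.

Take the largest $\ell$ with $\kappa\gamma/(2J+1)>\epsilon$. Then $\kappa\gamma\asymp\epsilon$, $2^\ell=\tilde\Theta(\epsilon^{-1/2})$ and $2^a=\tilde\Theta(\epsilon^{-1/\nu})$. Lemma 6 applies with $f_0=\kappa(\tilde f+A)$ and $\rho^2=C\ell^2\epsilon^2/|I|$. It gives

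$$T^*(\epsilon)\ge\frac{c\,2^{\bar da+\min\{J\ell,\underline da\}}}{\ell^2\epsilon^2}=\tilde\Omega\Big(\epsilon^{-2-\bar d/\nu-\min\{J/2,\ \underline d/\nu\}}\Big).\qquad∎$$

## D Proof of Theorem 4

**Upper bound.** The reproducing property gives $|\partial^{\mathbf j}f|\le C^{|\mathbf j|}\sqrt{\mathbf j!}\,\|f\|_k$ for every multi-index $\mathbf j$. Let $M=\lceil\log(1/\epsilon)\rceil$. For small $\epsilon$, the Taylor polynomial of degree $M-1$ has error at most $C^M\|f\|_k/\sqrt{M!}\le\epsilon^2\|f\|_k$.

In dimension $d'$, tensor Chebyshev interpolation on $M^{d'}$ nodes has Lebesgue constant $b_M=O((\log M)^{d'})$. Its error is at most $(1+b_M)\epsilon^2\|f\|_k$.

Take $d'=p+q$ and average $O(b_M^2\epsilon^{-2}\log M)$ observations per node. This estimates $f$ uniformly within $\epsilon/2$ with probability at least $2/3$, which proves the first upper bound.

On sections, repeating each node $\lceil2b_M^2\rceil$ times gives, by (1), scans of size $M^{d'+o(1)}$. Discretizing as in Appendix C and applying Theorem 2(c) proves the second upper bound.

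**Lower bound.** By restricting $\omega$, we may assume $J=1$. Fix $s\in(0,1)$ and apply Proposition 8 with

$$M=\lceil(\log\tfrac1\epsilon)^{1-s}\rceil,\qquad a=\lfloor(1-s)\log_2M\rfloor,\qquad\ell=\underline d\,a.$$

Then $|I|\asymp M^{(1-s)(p+q)}$ and $1/\gamma\le2\ell M^{p+q}$. Let $u_\iota^\pm=\tilde f+A+S_\iota^\pm\ge1$, with $A=(2\ell)^C$. Put $\varrho(z)=\exp(-|z|^2/(2l^2))$, where $l$ is the length-scale.

Jackson's theorem says that a function $u$ on the cube is within $C_rM^{-r}\|u\|_{C^r}$ of a polynomial of degree at most $M$ in each variable. Applying it to $u_\iota^\pm/\varrho$ with a fixed $r>3(p+q)/s$ gives polynomials $\Pi_\iota^\pm$ satisfying

$$\|u_\iota^\pm-\varrho\Pi_\iota^\pm\|_\infty\le(2\ell)^{C_r}M^{-sr}=o(\gamma|I|^{-1/2}). \tag{7}$$

The functions $\varrho(z)z^{\mathbf j}/(l^{|\mathbf j|}\sqrt{\mathbf j!})$ are orthonormal in the SE RKHS (Steinwart et al., 2006). The coefficients of $\Pi_\iota^\pm$ are at most $C^M\|\Pi_\iota^\pm\|_\infty$, as its Chebyshev expansion shows. Hence

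$$\|\varrho\Pi_\iota^\pm\|_k\le\exp(CM\log M)=\epsilon^{-o(1)}.$$

Put $\kappa=12\epsilon/\gamma=\epsilon^{1-o(1)}$. For small $\epsilon$, the functions $f_\iota^\pm=\kappa\varrho\Pi_\iota^\pm$ are admissible. By Proposition 8(a) and (7), every strategy has suboptimality at least $4\epsilon-o(\epsilon)$ for one member of each pair.

By Proposition 8(c) and (7), Lemma 6 applies with $f_0=\kappa(\tilde f+A)$ and $\rho^2=C\ell^2\epsilon^2/|I|$. Thus

$$T^*(\epsilon)\ge c\,\epsilon^{-2}\frac{(\log\frac1\epsilon)^{(1-s)^2(p+q)}}{(\log\log\frac1\epsilon)^2}.$$

Since $s$ can be arbitrarily small, the theorem follows. ∎

## E Proof of Theorem 5

Querying each entry once satisfies the conclusion of Lemma 1. The upper bound therefore follows from Theorem 2 with $N_{\mathcal X}=n$, $N_\Theta=m$ and $N_D=nm$.

For the lower bound, we repeat the proof of Proposition 8 with indicators in place of bumps. Let $U_\Theta$ consist of the $m-J$ parameters outside the supports of the priors. Let $\psi_i$ be the indicator of the atom of $Q_i$, and let $\psi_0=\sum_i\psi_i$.

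For $\gamma\le1$, choose a nonempty $\sqrt\gamma$-separated set $\mathcal T\subset[-1,1]^J$ with

$$|\mathcal T|\asymp\min\{n,m,\gamma^{-J/2}\},\qquad 2|\mathcal T|\le\min\{n,m\}-J.$$

Label the actions of the player with fewer actions (the adversary in a tie) by pairs $(t',\pm)$ with $t'\in\mathcal T$. Use every label at least once, within $U_\Theta$ if this player is the adversary.

Put $Z=t'$, $F=|t'|^2$ and $N=1$, omit $G$, and let $\beta_t^\pm$ be the indicator of the label $(t,\pm)$. Lemma 7(i) holds with point masses. Lemma 7(ii) reads $|t'-t|^2\ge\gamma\mathbf 1\{t'\ne t\}$, which holds by separation. Also $\sum_t\beta_t=1$.

For the other player, again working within $U_\Theta$ if it is the adversary, reserve $2J$ actions with $\xi=\pm2Je_i$. Masses $(1\pm t_i)/(4J)$ on these actions sum to $1/2$ and integrate $\xi$ to $t$. Set $\xi=0$ elsewhere. Pair up the remaining actions, and let $\alpha_j^\pm$ be their indicators.

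Use the first game of Proposition 8 if $n\ge m$, and the second otherwise. The proofs of (a) and (c) are unchanged, and $|I|\asymp\max\{n,m\}|\mathcal T|$.

All payoffs are bounded by a constant depending only on $J$, so a fixed affine rescaling puts them in $[0,1]$. Take $\gamma=C\epsilon$ with $C$ large enough. Lemma 6 gives

$$T^*(\epsilon)\ge c\,\epsilon^{-2}\max\{n,m\}\min\{n,m,\epsilon^{-J/2}\},$$

which is the stated bound. ∎
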